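# Bounded Lookahead Nearly Attains the Optimal Information Rate in Adaptive Sensor Selection for Finite-State Markov Processes with Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov process with $n$ states is monitored by sensors with finite output alphabets, only some of which can be read at each time. The selection may depend on earlier measurements and on auxiliary data, and it is evaluated by mutual information. We ask how far a policy must look ahead to compete with the unrestricted optimal adaptive policy.**

**Suppose that the sensor noise is additive or, more generally, that its entropy can be estimated without bias from the sensor output. We prove that a lookahead of $(n/\varepsilon)^{O(1/\varepsilon^3)}$ steps loses at most $\varepsilon B$ nats per step. Here $B$ is a per-step scale, which for additive noise is essentially the logarithm of the number of possible readings. No submodularity, mixing or observability is required. Under the same noise condition, the optimal long-run information rate of a time-invariant model exists, and approximating it within $\varepsilon B$ is PSPACE-complete for every sufficiently small fixed $\varepsilon$. The corresponding problem for general partially observed decision processes is undecidable. Examples show that the lookahead must grow as a power of $n$, that for time-varying models it cannot be polynomial in both $n$ and $1/\varepsilon$, and that the noise condition cannot be dropped.**

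## I. Introduction

Let $M$ sensors observe a stochastic process $\mathbf x_{1:N}$. At time $k$, auxiliary data $\mathbf z_k$ arrive for free. A policy $\mu$ then uses everything seen so far to choose a set $\mathbf S_k$ of at most $s_k$ sensors, and reads their outputs $\mathbf y_{\mathbf S_k}$. Its performance is

$$\mathcal J(\mu)=\mathcal I(\mathbf x_{1:N};\mathbf y_{\mathbf S_1},\dots,\mathbf y_{\mathbf S_N}\mid \mathbf z_{1:N}).\tag{1}$$

Park, Ratti and Rus [1] studied this problem. For an index that differs from (1) by a constant, they bound the greedy policy below by one half of the best policy in a restricted class, defined by a diminishing property and an optimality condition. As they point out, the optimal adaptive policy generally lies outside that class. This paper compares greedy policies with the optimum itself.

The difficulty is that a measurement may be worth far more than the information it carries, because it tells the policy which sensors to read next. Those sensors may in turn identify the next useful ones. An advantage can thus be passed on forever, even when the process forgets its past in a few steps. It is therefore unclear whether any bounded lookahead suffices, or whether the optimal long-run performance can be computed at all.

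Our contributions concern finite-state Markov processes and finite output alphabets. The first two require a noise condition (Assumption III.3) that covers additive noise and lost samples. **(i)** The greedy policy with a lookahead depending only on $n$ and $\varepsilon$ is within $\varepsilon BN$ of the optimum, where $B$ is the per-step scale in (3). The dynamics may vary arbitrarily with time. **(ii)** For time-invariant models, approximating the optimal information rate within $\varepsilon B$ is PSPACE-complete for every sufficiently small fixed $\varepsilon$. **(iii)** We give lower bounds on the lookahead, and a 48-state example violating the noise condition for which no finite lookahead suffices.

Section II gives a motivating application, and Section III states the problem. Section IV reviews related work. Section V proves the performance bound, and Section VI proves the lower bounds. Section VII concludes.

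## II. Motivating Application

In wastewater epidemiology, the application behind [1], cheap probes report continuously while a laboratory can process only a few samples each day. Infections spread between districts and each manhole mixes several upstream flows, so the sampling sites are dependent. An inconclusive sample today may show where to sample next week.

***Example II.1:*** Let $\mathbf x_k$ be a Markov chain whose $n$ states are the possible city-wide infection patterns. A sample from site $j$ returns

$$\mathbf y_k^{(j)}=\begin{cases}\phi_j(\mathbf x_k)+\mathbf w_k^{(j)}&\text{with probability }p,\\ \varnothing&\text{with probability }1-p.\end{cases}\tag{2}$$

Here $\phi_j$ is any real function, the errors $\mathbf w_k^{(j)}$ take finitely many values, and errors and losses are independent of everything else. The probes supply any finite-valued noisy reading $\mathbf z_k$ of $\mathbf x_k$. This is a finite version of the measurement model in [1], with arbitrary coupling between sites. Even all the sensors together need not identify the state. □

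## III. Problem Formulation

### A. Notation and Definitions

Logarithms are natural and $H$ denotes entropy.

- $\mathbb X,\mathbb Y,\mathbb Z$ – the finite sets of states, sensor outputs and auxiliary data, with $n=|\mathbb X|$.
- $\mathbf o_k=(\mathbf z_k,\mathbf y_{\mathbf S_k})$ – the observation at time $k$.
- $q=|\mathbb Z|\,|\mathbb Y|^{\max_k s_k}$ – a bound on the number of values that $\mathbf o_k$ can take after a given history.

***Definition III.1 (Adaptive Policy):*** An *action* at time $k$ is a map $a$ from $\mathbb Z$ to sets of at most $s_k$ sensors. It selects $\mathbf S_k=a(\mathbf z_k)$. An *adaptive policy* chooses the action $\mathbf a_k$ as a function of $\mathbf o_{1:k-1}$.

Randomization cannot increase the maximum of (1), as one sees by conditioning on the random seed.

### B. Problem Description

***Assumption III.2:*** The process $\mathbf x_0,\dots,\mathbf x_N$ is a Markov chain whose transitions may depend on time but not on the selections. Given its path, all the variables $\mathbf z_k$ and $\mathbf y_k^{(j)}$ are independent, and the law of each depends on the path only through $\mathbf x_k$. The model is known.

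***Assumption III.3 (Noise Condition):*** For every $j$ and $k$ there is a function $c_k^{(j)}:\mathbb Y\to\mathbb R$ such that

$$\mathbb E\big[c_k^{(j)}(\mathbf y_k^{(j)})\mid \mathbf x_k=x\big]=H(\mathbf y_k^{(j)}\mid\mathbf x_k=x)\quad\text{for all }x.$$

Let $c_k(a,o)$ be the sum of $c_k^{(j)}(y^{(j)})$ over the selected sensors, and put

$$B=\max\Big\{1,\ \log q,\ \max_{k,a,o}|c_k(a,o)|\Big\}.\tag{3}$$

***Remark III.4:*** For noiseless sensors and for model (2), the noise entropy does not depend on $x$. We can then take each $c_k^{(j)}$ constant, and $B=\max\{1,\log q\}$. Assumption III.3 also holds if the distinct rows of each sensor's channel matrix are linearly independent, as for a binary test with false positives and false negatives. In that case $B$ depends on the channel. The assumption does not restrict the auxiliary data.

Both assumptions are in force except in Proposition VI.3.

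***Problem III.5:*** Find a policy whose performance is close to $\mathcal J_N^*=\max_\mu\mathcal J(\mu)$, where the maximum is over all adaptive policies.

### C. Greedy Adaptive Policies with Lookahead

***Definition III.6:*** A policy $\mu^L$ is *greedy with lookahead $L$* if it follows Algorithm 1, with ties broken arbitrarily.

> **Algorithm 1: Greedy Adaptive Policy $\mu^L$**
>
> For each $t=0,L,2L,\dots$ below $N$, with $u=\min\{t+L,N\}$:
>
> 1. Compute the posterior of $\mathbf x_t$ given the observed history $o_{1:t}$.
> 2. Find an adaptive policy for times $t+1,\dots,u$ that maximizes $\mathcal I(\mathbf x_{1:N};\mathbf o_{t+1:u}\mid\mathbf o_{1:t}=o_{1:t})$.
> 3. Follow that policy until time $u$.

For $L=1$ and $s_k=1$, this is the greedy policy of [1]. Step 2 is a tree search of depth $L$, so the number of arithmetic operations is exponential in $L$ and linear in $N$. The algorithm gives no credit for knowledge that will be useful after the current block.

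## IV. Related Work

Williams, Fisher and Willsky [2] showed that the adaptive greedy policy attains half the information of the best non-adaptive schedule, and that no such ratio holds against the best adaptive policy. Guarantees against adaptive policies are known under adaptive submodularity [3], for a static unknown under a separability condition on the tests [4], and within the restricted class of [1].

Sensor selection for a hidden Markov model is a partially observed Markov decision process (POMDP) [5]. General POMDPs are PSPACE-hard over a finite horizon [6], and no algorithm approximates their long-run average value [7]. Nearly optimal finite-memory policies exist [8], but there can therefore be no computable bound on their size. Positive results use further structure, such as observations that distinguish every pair of state distributions [9], linear Gaussian dynamics [10], or independent sources that are observed exactly [11], [12]. To our knowledge, neither a lookahead bound nor the computability of the optimal information rate was known in the generality considered here.

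For a fixed sensor, knowing the initial state changes the entropy of the observations by at most $\log n$. This fact controls Birch's entropy bounds [13] and underlies prediction with short memory [14]. It does not settle our problem, because an informed observer can also choose different sensors.

Our proof uses two familiar ideas. The first is to find a time scale at which local averages are stable, as in Drucker's work on prediction [15]. The second is to follow a candidate policy until its reward falls behind a target, as in Ryabko and Hutter [16]. Our hardness reduction adapts the hidden random clause of [6], and Proposition VI.3 is in the spirit of Kaijser's example of a filter that never forgets [17].

## V. Performance Analysis of Greedy Adaptive Policies

### A. Performance Analysis

For $0<\varepsilon\le 1/2$, define

$$\delta=\frac{\varepsilon}{12},\qquad K=\Big\lceil\frac{104\,n}{\delta^4}\Big\rceil,\qquad d=\Big\lceil\frac{64}{\delta^3}\Big\rceil,\qquad L_0=K^{d+2}.$$

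Thus $L_0=(n/\varepsilon)^{O(1/\varepsilon^3)}$.

***Theorem V.1:*** Under Assumptions III.2 and III.3, for every horizon $N$ and every $L\ge L_0$,

$$\mathcal J(\mu^L)\ \ge\ \mathcal J_N^*-\varepsilon BN .$$

The lookahead $L_0$ does not depend on the horizon, the number of sensors or the transition probabilities. The guarantee is additive. It gives the ratio $1-\varepsilon/\theta$ whenever $\mathcal J^*_N\ge\theta BN$.

We first express (1) through a quantity that the policy can observe. Define the *score*

$$\mathbf r_k=-\log \mathbb P(\mathbf o_k\mid\mathbf o_{1:k-1})-c_k(\mathbf a_k,\mathbf o_k)\ \ge\ -B .$$

***Lemma V.2:*** Every policy satisfies $\mathcal J(\mu)=\mathbb E\sum_{k=1}^N\mathbf r_k-H(\mathbf z_{1:N})$. Step 2 of Algorithm 1 maximizes the conditional expected score of the block.

*Proof:* By the chain rule and the two assumptions,

$$H(\mathbf o_{1:N}\mid\mathbf x_{1:N})=H(\mathbf z_{1:N}\mid\mathbf x_{1:N})+\mathbb E\sum_k c_k(\mathbf a_k,\mathbf o_k).$$

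Substitute this into $\mathcal J(\mu)=\mathcal I(\mathbf x_{1:N};\mathbf o_{1:N})-\mathcal I(\mathbf x_{1:N};\mathbf z_{1:N})$ to obtain the identity. Conditionally on $o_{1:t}$, the same calculation shows that the objective in Step 2 differs from the expected score only by the noise entropy of the auxiliary data. No action in the block affects that term. ∎

Consider a block of $T$ steps, renumbered $1,\dots,T$. Let $V(b)$ be the largest expected score in the block when $\mathbf x_0$ has law $b$. Write $V(x)$ when $b$ is the point mass at $x$. The main step is to show that knowing the initial state is worth little per step.

***Theorem V.3:*** For every block and every $b$,

$$-11\delta BT-3BK^{d+1}\ \le\ V(b)-\sum_x b(x)V(x)\ \le\ \log n .\tag{4}$$

*Proof of Theorem V.1:* If $N\le L$, then $\mu^L$ is optimal. Otherwise there are at most $2N/L$ blocks.

Consider a block of length $T$ that starts after time $t$. Under any policy, its conditional expected score is at most $V(\mathbf b)$, where $\mathbf b$ is the posterior of $\mathbf x_t$. Under $\mu^L$, equality holds. The mean of $\mathbf b$ is the law of $\mathbf x_t$, which is the same for all policies.

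By (4), any policy therefore exceeds the expected score of $\mu^L$ in this block by at most

$$11\delta BT+3BK^{d+1}+\log n\ \le\ 11\delta BT+4BK^{d+1}.$$

Summing over blocks gives at most $11\delta BN+8BN/K\le\varepsilon BN$. Lemma V.2 completes the proof. ∎

### B. The Value of Knowing the State

We now prove Theorem V.3. The upper bound follows from $H(\mathbf o_{1:T})\le H(\mathbf o_{1:T}\mid\mathbf x_0)+\log n$.

For the lower bound, introduce an *informed observer* who knows $\mathbf x_0$ and follows a policy attaining $V(\mathbf x_0)$. This observer watches the same path $\mathbf x$ as our policy, with independent observation noise. Denote its history by $\mathbf h_t=(\mathbf x_0,\mathbf o^*_{1:t})$ and its scores by

$$\mathbf r_k^*=-\log\mathbb P(\mathbf o_k^*\mid\mathbf h_{k-1})-c_k(\mathbf a^*_k,\mathbf o^*_k).$$

Its expected total score is $\sum_xb(x)V(x)$. Write $R(t,u]$ and $R^*(t,u]$ for the sums of $\mathbf r_k$ and $\mathbf r_k^*$ over $t<k\le u$.

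Our policy will guess the informed observer's history, imitate it, and abandon the guess when the score falls behind a target. It never needs to establish whether a guess was correct.

**Choice of a time scale.** If a random variable $\xi$ takes at most $Q$ values, then $\mathbb P\big(-\log\mathbb P(\xi)>\log Q+v\big)\le e^{-v}$. Applying this conditionally on the informed history gives

$$\mathbb E(\mathbf r_k^*)^2\le(2B+\sqrt2)^2\le16B^2,\qquad \mathbb E\big(R^*(t,u]-2B(u-t)\big)^+\le1.\tag{5}$$

Also $\mathbb E\mathbf r_k^*\le2B$ and $\mathbf r_k\ge-B$. Let $T'$ be the largest multiple of $K^{d+1}$ not exceeding $T$. The steps after $T'$ cost at most $3BK^{d+1}$. It therefore suffices to assume $T'>0$ and find a policy with

$$\mathbb ER(0,T']\ge\mathbb ER^*(0,T']-11\delta BT'.\tag{6}$$

Partition $(0,T']$ into consecutive intervals of length $K^i$, and let $f_i(k)$ be the average of $\mathbf r^*$ over the interval containing $k$. Use the norm $\|f\|^2=\mathbb E\frac1{T'}\sum_kf(k)^2$. The partitions are nested, so

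$$\|f_i-f_{i+1}\|^2=\|f_i\|^2-\|f_{i+1}\|^2 .$$

By (5), some $i\in\{1,\dots,d\}$ satisfies

$$\|f_i-f_{i+1}\|^2\le16B^2/d\le\delta^3B^2/4.\tag{7}$$

Fix this $i$ and put $\ell=K^i$. Call the intervals of length $K\ell$ *windows*. The *checkpoints* of a window $(t_0,t_1]$ are the $K$ multiples of $\ell$ in $[t_0,t_1)$. Define the window's rate by

$$\Lambda=\min\Big\{2B,\ \frac{R^*(t_0,t_1]}{t_1-t_0}\Big\}.$$

Call a checkpoint $t$ *exceptional* if the informed observer's posterior at time $t$ gives the true state $\mathbf x_t$ probability less than $\delta^3/(9n)$. This has probability at most $\delta^3/9$. Put $G_t=-B$ if $t$ is exceptional, and otherwise put

$$G_t=\min\Big\{2B,\ \min_u\frac{R^*(t,u]}{u-t}\Big\},$$

where $u$ ranges over the multiples of $\ell$ in $(t,t_1]$. Thus $G_t$ is a rate that the informed observer sustains from $t$ onward. Both $\Lambda$ and $G_t$ lie in $[-B,2B]$. Let $\Delta_t=(\Lambda-G_t)^+$. None of these variables depends on our policy.

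***Lemma V.4:*** The average of $\mathbb E\Delta_t^2$ over all checkpoints of all windows is at most $2\delta^3B^2$.

*Proof:* The one-sided Hardy–Littlewood inequality [18] states that nonnegative numbers $v_1,\dots,v_K$ satisfy

$$\sum_{j=1}^K\Big(\max_{j\le j'\le K}\frac{v_j+\dots+v_{j'}}{j'-j+1}\Big)^2\le4\sum_{j=1}^Kv_j^2 .$$

Apply it in each window to the $K$ successive values of $|f_i-f_{i+1}|$. At a nonexceptional checkpoint, $\Delta_t$ is at most the corresponding maximum. By (7), these checkpoints contribute at most $\delta^3B^2$ to the average. Exceptional checkpoints contribute at most $(3B)^2\delta^3/9=\delta^3B^2$. ∎

**A single trial.** Put $D=\log(72n/\delta^4)$, and note that $D\le K\le B\ell$.

***Lemma V.5:*** Fix a policy up to a checkpoint $t$ and a history $o_{1:t}$ of positive probability. Let

$$\lambda=\mathbb E[G_t\mid o_{1:t}]-\delta B.$$

There is a continuation of the policy for which, with conditional probability at least $\delta/(8n)$,

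$$R(t,u]\ge\lambda(u-t)-D\tag{8}$$

holds simultaneously for all multiples $u$ of $\ell$ in $(t,t_1]$.

*Proof:* If $\lambda\le-B$, every continuation works. Assume $\lambda>-B$. Since $G_t\le2B$,

$$\mathbb P(G_t\ge\lambda\mid o_{1:t})\ge\frac{\delta B}{2B-\lambda}\ge\frac\delta4 .$$

Let $\beta(x)=\mathbb P(\mathbf x_t=x\mid o_{1:t})$ and $g(x,h)=\mathbb P(G_t\ge\lambda\mid\mathbf x_t=x,\mathbf h_t=h)$, with $g=0$ on impossible pairs. Given $(\mathbf x_t,\mathbf h_t)$, the informed observer's future is independent of $\mathbf o_{1:t}$. Hence

$$\sum_x\beta(x)\max_hg(x,h)\ge\delta/4.$$

There are only $n$ states, so some pair $(x,h)$ satisfies

$$\beta(x)\big(g(x,h)-\delta/8\big)\ge\delta/(8n).\tag{9}$$

Since $g(x,h)>0$ and $\lambda>-B$, this pair is not exceptional. That is, $\mathbb P(\mathbf x_t=x\mid\mathbf h_t=h)\ge\delta^3/(9n)$.

Continue as the informed observer would after history $h$, feeding our new observations to its policy. On strings that it regards as impossible, act arbitrarily. Let $P_{x'}$ be the law of the new observations under this continuation when $\mathbf x_t=x'$, and set

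$$P_\beta=\sum_{x'}\beta(x')P_{x'},\qquad P_h=\sum_{x'}\mathbb P(\mathbf x_t=x'\mid\mathbf h_t=h)P_{x'} .$$

Let $\omega$ be a string of new observations, and let $C(\omega)$ be the sum of the terms $c_k$ along it. Our score on $\omega$ is $-\log P_\beta(\omega)-C(\omega)$. The informed observer's score on the same string is $-\log P_h(\omega)-C(\omega)$.

Under $P_x$, the ratio $P_\beta/P_x$ along successive prefixes is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it stays below $8/\delta$ with probability at least $1-\delta/8$. Also $P_x\le(9n/\delta^3)P_h$. On this event, therefore, $P_\beta\le e^DP_h$ on every prefix, and our score is at least the informed score minus $D$.

Under $P_x$, the informed score on the string is at least $\lambda(u-t)$ for all the required $u$ with probability at least $g(x,h)$. Thus, given $\mathbf x_t=x$, all the inequalities (8) hold with probability at least $g(x,h)-\delta/8$. Now apply (9). ∎

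**The policy.** Within a window, let $\bar\Lambda_t=\mathbb E[\Lambda\mid\mathbf o_{1:t}]$. At a checkpoint $t$ with no trial in progress, do the following.

- If $\mathbb E[\Delta_t\mid\mathbf o_{1:t}]>\delta B$, *wait*: act arbitrarily for $\ell$ steps.
- Otherwise start a *trial*, using the continuation from Lemma V.5. Its target satisfies $\lambda\ge\bar\Lambda_t-2\delta B$, because $G_t\ge\Lambda-\Delta_t$.

A trial started at $t$ ends at the first multiple $u>t$ of $\ell$ at which one of three things happens:

1. inequality (8) fails;
2. $\bar\Lambda_u>\bar\Lambda_t+\delta B$;
3. the window ends.

Conditional expectations given $\mathbf o_{1:t}$ depend only on actions already taken, so this recursion defines an adaptive policy.

**Counting waits and trials.** By the Markov and Jensen inequalities, the probability of a wait at $t$ is at most $\mathbb E\Delta_t^2/(\delta B)^2$. By Lemma V.4, the expected fraction of time spent waiting is at most $2\delta$.

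In each window, $\bar\Lambda_t$ is a martingale and $\operatorname{Var}\Lambda\le9B^2/4$. Trials occupy disjoint intervals between stopping times, so the increments of $\bar\Lambda$ over them are orthogonal. The expected number of trials ending by rule 2 is therefore at most $9/(4\delta^2)$. At most one ends by rule 3.

By Lemma V.5, each trial, conditionally on its past, ends without triggering rule 1 with probability at least $\delta/(8n)$. Consequently,

$$\mathbb E[\text{number of trials in a window}]\le\frac{8n}{\delta}\Big(1+\frac9{4\delta^2}\Big)\le\frac{26n}{\delta^3}\le\frac{\delta K}{4}.\tag{10}$$

**Adding the scores.** Consider a trial from $t$ to $u$. Inequality (8) holds at $u-\ell$, trivially so if $u-\ell=t$. The last $\ell$ steps score at least $-B\ell$. Since $\lambda\le2B$ and $D\le B\ell$,

$$R(t,u]\ge\lambda(u-t)-4B\ell .$$

At each checkpoint $v\in[t,u)$ we have $\bar\Lambda_v\le\bar\Lambda_t+\delta B\le\lambda+3\delta B$. A wait starting at $v$ scores at least $-B\ell\ge\ell(\bar\Lambda_v-3B)$. Summing over the window gives

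$$R(t_0,t_1]\ge\ell\sum_v(\bar\Lambda_v-3\delta B)-3B\ell\cdot\#\{\text{waits}\}-4B\ell\cdot\#\{\text{trials}\},$$

where $v$ ranges over its checkpoints. By (5),

$$\mathbb E\bar\Lambda_v=\mathbb E\Lambda\ge\frac{\mathbb ER^*(t_0,t_1]-1}{K\ell}\ge\frac{\mathbb ER^*(t_0,t_1]}{K\ell}-\delta B .$$

Take expectations and sum over windows. The loss per step is at most $\delta B$ from the last display, $3\delta B$ from the targets, $6\delta B$ from waiting, and $\delta B$ from (10). This proves (6), and with it Theorem V.3. ∎

### C. The Long-Run Information Rate

Call a model *time-invariant* if its transition matrix, channels and budget do not depend on $k$. For computational statements, the initial law, transition matrix and channels are given as tables of rational numbers.

***Theorem V.6:*** For a time-invariant model satisfying Assumptions III.2 and III.3, the limit $\rho=\lim_{N\to\infty}\mathcal J_N^*/N$ exists. An algorithm takes the model and a rational $\varepsilon>0$ and returns $\rho$ within $\varepsilon B$. For each fixed $\varepsilon$, it uses polynomial space.

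The chain may be reducible or periodic.

*Proof:* We may assume $\varepsilon\le1/2$. Take $L=L_0$ and, for blocks of length $L$, put

$$U(x)=V(x)-H(\mathbf z_{1:L}\mid\mathbf x_0=x).$$

By the Markov property,

$$0\le H(\mathbf z_{t+1:t+L}\mid\mathbf z_{1:t})-H(\mathbf z_{t+1:t+L}\mid\mathbf x_t)\le\log n.$$

Combine this with Lemma V.2, and apply (4) to each block as in the proof of Theorem V.1. For $N=mL$ we obtain

$$\Big|\mathcal J_N^*-\sum_{i=0}^{m-1}\mathbb EU(\mathbf x_{iL})\Big|\le\varepsilon BN .$$

The laws of $\mathbf x_{iL}$ have a Cesàro limit $\pi$. By Lemma V.2, adding one time step changes $\mathcal J_N^*$ by at most $2B$. Hence every limit point of $\mathcal J_N^*/N$ is within $\varepsilon B$ of

$$\frac1L\sum_x\pi(x)U(x).\tag{11}$$

Since $\varepsilon$ is arbitrary, the limit exists.

For fixed $\varepsilon$, the length $L$ is polynomial in $n$. The vector $\pi$ is found by linear algebra from the $L$-step transition matrix. Each $U(x)$ is found by a depth-first traversal of the tree of selections and observations. The tree has depth $O(L)$, its posteriors are rationals of polynomial length, and polynomially many digits suffice for the logarithms. Thus (11) can be evaluated in polynomial space. Run the procedure with $\varepsilon/2$ to leave room for rounding. ∎

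### D. Connection to the Diminishing Property

The diminishing property in [1] requires that holding more measurements never increase the information still to be collected. Theorem V.3 shows that optimal continuations satisfy an approximate version of it. For any two ways of observing the past, the expected optimal information over the next $T$ steps differs by at most $11\delta BT+4BK^{d+1}$.

***Remark V.7:*** The proof of Theorem V.3 uses only the bound $|c_k|\le B$ on the functions $c_k$. Take $c_k=-Bf_k$, where $f_k(a,o)\in[0,1]$ is any observed reward, divide (4) by $B$, and let $B\to\infty$. The entropy term disappears. The same block argument then gives Theorems V.1 and V.6, with $B=1$, for maximizing observed rewards when actions do not affect the state. This includes restless bandits with uncontrolled, arbitrarily dependent hidden Markov arms, where $n$ counts joint states.

## VI. Lower Bounds

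All instances in this section select one sensor per step and have no auxiliary data. A *fresh* symbol is a uniform component of the state that is redrawn independently at each step. In a *silent* step, every sensor outputs $\bot$. For noiseless sensors, $\mathcal J$ is the entropy of the observations.

### A. Necessary Lookahead

***Proposition VI.1:*** For every $L\ge2$ there is a time-invariant noiseless instance with $n=O(L^3)$ and $|\mathbb Y|=3$ such that, as $L\to\infty$, the optimal rate is at least $\frac12\log2-o(1)$ while $\mu^L$ has rate $O(\log L/L)$.

*Proof:* Let $\nu=\lceil2\log_2L\rceil$ and index the sensors by $\{0,1\}^\nu$. The state contains a clock and runs through independent episodes, each with a uniform key $\kappa\in\{0,1\}^\nu$.

In the first $\nu$ steps, one designated sensor shows the successive bits of $\kappa$, and the others show a fresh ternary symbol. Then come $L$ silent steps. In the final $L$ steps, sensor $\kappa$ shows a fresh bit and the others show $\bot$.

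Reading the key yields at least $L\log2$ per episode. A block containing one of the first $\nu$ steps ends before the final phase, so $\mu^L$ always reads the ternary symbol. It then finds the key with probability at most $L2^{-\nu}\le1/L$. Conditioning on $\kappa$ and the ternary symbols bounds its entropy per episode by $\nu\log6+\log2$. ∎

***Proposition VI.2:*** For every sufficiently large $m$ there is a time-varying noiseless instance with $n=O(m^7)$ and $B=O(\log m)$ such that

$$\mathcal J(\mu^L)\le\mathcal J^*_N-\frac{N}{40m^3}\quad\text{for all }L\le2^m .$$

In particular, $L_0$ in Theorem V.1 cannot be replaced by a polynomial in $n$ and $1/\varepsilon$.

*Proof:* **Construction.** The main phase consists of *slots* $i=1,\dots,2^m-1$. Slot $i$ has *level* $j$ if $2^j$ is the largest power of two dividing $i$. It then lasts $2^j$ steps, and its *parent* is slot $i-2^j$ if that number is positive. The phase lasts $N_1=m2^{m-1}$ steps. Each slot is independently *active* with probability $\gamma=1/(2m)$.

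Choose a prime $p$ with $2m<p\le4m$, and index the sensors by $\mathbb F_p=\{0,\dots,p-1\}$. Let $u_t\in\mathbb F_p$ and $\alpha_t\in\mathbb F_p\setminus\{0\}$ be independent and uniform. At step $t$ of the main phase, the state holds $(\alpha_t,u_t,\alpha_{t+1},u_{t+1})$, the activity of the current slot, and a fresh symbol from an alphabet of size $A=128m^3$.

Sensor $a$ has *residue* $e=\alpha_t(a-u_t)$. It is *blind* at level $j$ if $1\le e\le2j+2$. Its output has two parts:

- the *token* $u_{t+1}+e/\alpha_{t+1}$;
- the fresh symbol if the slot is active and the sensor is not blind at its level, and $\bot$ otherwise.

The main phase is preceded by one initial step and then $N_1$ silent steps, so $N=2N_1+1$. In the initial step, sensor 0 shows $u_1$ and the others show a fresh symbol.

A policy that reads $u_1$ can keep residue 0 by following the tokens. In the main phase it obtains

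$$N_1\log p+H(\text{activities})+\gamma N_1\log A.\tag{12}$$

Since $A>p$ and $L\le N_1$, the policy $\mu^L$ does not read $u_1$. Fix the symbol that it reads instead.

Each $u_{t+1}$ masks the corresponding token, so the tokens are independent uniform variables that serve only as private randomness. The first residue is uniform. Selecting the last token preserves the residue. Any other selection, called a *redraw*, adds an independent uniform nonzero element to it. We count the first step as a redraw.

**Missed symbols.** A step is *missed* if its slot is active and the selected sensor is blind. Call a slot *held* if it has no redraw after its first step. Call it *exposed* if it is held and inactive, and its parent, if there is one, is inactive and not held.

Slots of level 0 are always held. The chain formed by such a slot and its ancestors has at most $m$ members. With probability at least $1/2$ they are all inactive, and then the earliest held member is exposed. There are $2^{m-1}$ such chains, and a slot of level $j$ belongs to at most $2^j$ of them. Hence

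$$\sum_i2^{\operatorname{level}(i)}\,\mathbb P(i\text{ exposed})\ge2^{m-2}.\tag{13}$$

Suppose slot $i$, of level $j$, is exposed. The redraw that sets its residue occurs in its parent or later, if it has a parent. From that redraw to the end of slot $i$, every active slot has level below $j$. All residues that are not blind at any level below $j$ therefore produce the same observations and decisions over this period. They include every residue that is not blind at level $j$, as well as the two blind residues $2j+1$ and $2j+2$. Whatever the preceding residue, one of these two is drawn with probability at least $1/p$.

Condition on the tokens, activities and symbols and on the history before a given redraw time, and then sum over that time. This gives

$$\mathbb P(i\text{ exposed, sensor blind throughout }i)\ge\mathbb P(i\text{ exposed})/p .$$

Being blind throughout a slot is independent of its activity, because a blind sensor does not reveal the activity. By (13), the expected fraction $\eta$ of missed steps therefore satisfies

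$$\eta\ge\frac{\gamma\,2^{m-2}}{pN_1}\ge\frac1{16m^3}.$$

**Entropy.** The observations are determined by the tokens, the activities, the indicators of missed steps and the symbols seen. The indicators have entropy at most $N_1\eta\log(\mathrm e/\eta)$. The entropy in the main phase is therefore at most

$$N_1\log p+H(\text{activities})+N_1\eta\log(\mathrm e/\eta)+(\gamma-\eta)N_1\log A .$$

Since $A\eta\ge8>\mathrm e^2$, this is below (12) by at least $N_1\eta$. The initial step recovers at most $\log A$. For large $m$, the remaining loss is at least $N/(40m^3)$. ∎

### B. The Role of the Noise Condition

***Proposition VI.3:*** There is a time-invariant instance with 48 states, satisfying Assumption III.2 but not Assumption III.3, on which some policy has rate $\log8$ while $\mu^L$ has rate at most $\log6$ for every $L$.

*Proof:* The state consists of a bit $\theta_k$, a fresh bit $\iota_k$, a fresh ternary symbol and a fresh four-valued symbol. Let $\theta_1=0$ and $\theta_{k+1}=\theta_k\oplus\iota_k$.

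Each of four sensors specifies a guess of $\theta_k$ and shows either $\iota_k$ or the ternary symbol. If its guess is right, it also shows the four-valued symbol. Otherwise it shows independent uniform four-valued noise in that position. The information gained in a step is thus $\log2$ or $\log3$, plus $\log4$ times the probability of a right guess.

Always reading $\iota_k$ gives $\log8$ per step. The policy $\mu^L$ reads the ternary symbol at the last step of its first block. From then on, $\theta_k$ is uniform and independent of its observations, so it gains at most $\log3+\frac12\log4=\log6$ per step. ∎

### C. Computational Hardness

***Theorem VI.4:*** There is a constant $\varepsilon_0>0$ such that approximating $\rho$ within $\varepsilon_0$ is PSPACE-hard, even for time-invariant models with noiseless three-valued sensors.

*Proof:* Consider a CNF formula with at most three literals per clause. Its variables are set in order, alternately by a player and by fair coins that the player sees. Let $\mathrm{val}$ be the largest expected fraction of satisfied clauses. Condon, Feigenbaum, Lund and Shor [19] proved that approximating this value within some constant ratio is PSPACE-hard. Since $\mathrm{val}\ge1/2$, the same holds for some constant additive error.

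Suppose there are $v$ variables and $m$ clauses, with no literal repeated in a clause. Put $T=(v+m)^2$ and $\nu=\lceil2\log_2T\rceil$, and index the sensors by $\{0,1\}^{2\nu}$. The process runs through independent episodes. Each has a hidden uniform clause $C$ and three independent uniform keys in $\{0,1\}^{2\nu}$, one for each literal position. An episode first goes through the variables in order.

- A coin variable takes one step, in which every sensor shows the coin. A hidden flag is set if that value satisfies $C$.
- A player variable takes $2\nu$ steps. Consider a sensor whose index begins with the bit $b$. If the value $b$ makes a literal of $C$ true, then at the $i$th of these steps the sensor shows bit $i$ of that literal's key. Otherwise it shows a fresh bit.

The episode ends with $T$ further steps. In these, a sensor *responds* with a fresh bit if the flag is set or its index is one of the keys, and otherwise shows $\bot$. The model, including its clock, has polynomial size. Since episodes are independent, $\rho$ is the largest entropy obtainable in an episode divided by its length, which is $T+O(\nu v)$.

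For a lower bound, follow an optimal strategy of the player and record the string read for each player variable. Try these at most $v$ strings in the final phase, and stay with a sensor that responds. This yields entropy at least $\mathrm{val}\cdot(T-v)\log2$.

For an upper bound, fix any policy. Its observations before the final phase are independent fair bits, independent of $C$. Assign a player variable the value 1 if sensors beginning with 1 are used in more than $\nu$ of its steps, and the value 0 otherwise. This is a valid randomized strategy, so it satisfies $C$ with probability at most $\mathrm{val}$.

If $C$ is not satisfied, the flag is unset and at least $\nu$ bits of each key remain unseen. Until the first response, the sensors tried in the final phase are determined by the earlier observations. A response therefore occurs with total probability at most $\mathrm{val}+3T2^{-\nu}\le\mathrm{val}+3/T$.

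The clause, the keys and the observations before the final phase have joint entropy $O(\nu v+\log m)$. Given these variables, the final phase has entropy at most $T\log2$ if a response occurs, and zero otherwise. Hence $\rho=\mathrm{val}\cdot\log2+o(1)$ as the size of the formula grows. ∎

Together, Theorems V.6 and VI.4 show that approximating $\rho$ within $\varepsilon B$ is PSPACE-complete for every sufficiently small fixed $\varepsilon$.

## VII. Conclusions

For finite-state Markov processes and finite-valued sensors satisfying the noise condition, greedy selection with bounded lookahead comes within $\varepsilon B$ per step of the optimal adaptive policy. Two facts take the place of submodularity: sensing does not alter the process, and a policy can observe its own score. They also make the optimal long-run rate of a time-invariant model approximable in polynomial space at each fixed $\varepsilon$.

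The bound $L_0$ is far too large to serve as a practical tuning rule, and Section VI shows that long lookahead is sometimes unavoidable. The best exponents remain open. In particular, we do not know whether the degree of the polynomial in $n$ can be made independent of $\varepsilon$.

## References

[1] S. Park, C. Ratti, and D. Rus, "Adaptive sensor selection for monitoring stochastic processes," in *IEEE Conference on Decision and Control*, 2018.

[2] J. L. Williams, J. W. Fisher III, and A. S. Willsky, "Performance guarantees for information theoretic active inference," in *AISTATS*, 2007.

[3] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *J. Artif. Intell. Res.*, vol. 42, 2011.

[4] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" in *COLT*, 2015.

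[5] V. Krishnamurthy, "Algorithms for optimal scheduling and management of hidden Markov model sensors," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[6] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[7] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, 2003.

[8] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, 2022.

[9] N. Golowich, A. Moitra, and D. Rohatgi, "Planning and learning in partially observable systems via filter stability," in *STOC*, 2023.

[10] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," *IEEE Trans. Autom. Control*, vol. 59, 2014.

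[11] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[12] G. Chen and S. C. Liew, "An index policy for minimizing the uncertainty-of-information of Markov sources," arXiv:2212.02752.

[13] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[14] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *STOC*, 2018.

[15] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

[16] D. Ryabko and M. Hutter, "On the possibility of learning in reactive environments with arbitrary dependence," *Theoret. Comput. Sci.*, vol. 405, 2008.

[17] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.

[18] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.

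[19] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, 1997.
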